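\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\sect}[1]{\bigskip\refstepcounter{section}\textbf{\thesection. #1.}}
\newcommand{\Proof}{\noindent{\bf Proof.\ }}
\newcommand{\pfend}{\hfill$\Box$\medskip}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\s}{\sigma}
\newcommand{\bs}{\bar\sigma}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\bpsi}{\bar\psi}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\supp}{supp}

\begin{document}
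\title{\bf Two-Point Structure of Optimal Relaxed Controls for Semilinear Parabolic Systems with Generic Cost, Source and Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} We study distributed control of $n$ semilinear parabolic equations in at most three space variables, without state constraints. The control domain is a compact metric space, and the nonlinearity is smooth in time, space and state, with at most linear growth. For a generic running cost of the same smoothness, and a generic source and target in the energy space, the optimal relaxed control is unique and mixes at most two control values at almost every point, whatever $n$ is. The proof rests on a pointwise second-order necessary condition. In general two cannot be replaced by one. For elliptic systems, the classical number $n+1$ can occur on an open set of data.
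\end{quote}

\sect{Introduction} We will determine how many control values an optimal relaxed control of a parabolic system has to mix when the data are generic. If the control domain $U$ has no linear structure, an optimal control need not exist, and one minimizes over relaxed controls, whose values are probability measures on $U$. See \cite{Fa}, \cite{Ga}, \cite{Ro}, \cite{Wa} for this theory and \cite{HS} for its use in mixed-integer control. When the state has $n$ components, the maximum principle and Carath\'eodory's theorem give an optimal relaxed control with at most $n+1$ atoms at each point. Under structural hypotheses one can sometimes show that a single atom is enough (see \cite{Lou1}, \cite{Ro}).

Lou \cite{Lou2} observed that the relaxed controls
\begin{equation}\label{E101}
(1-\alpha)\delta_u+\alpha\delta_v
\end{equation}
carry enough linear structure to make Pontryagin's maximum principle a first-order condition, and to produce second-order conditions behind it. See also \cite{LY} for elliptic equations. In these works, mixing two values is a way of varying a given optimal control. We will show that, for parabolic systems, a second-order condition generically forces the optimal relaxed control itself to have the form \eqref{E101}.

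More precisely, we fix a system of $n$ reaction--diffusion equations in a bounded smooth domain of dimension at most three, with Dirichlet conditions, a given initial state and no state constraints. The set $U$ is a compact metric space. The nonlinearity is smooth in $(t,x,y)$, continuous in $u$ and of at most linear growth, and is otherwise arbitrary. The variable data are the running cost, which has the regularity of the nonlinearity, and a source and a target, both in the energy space $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$.

For a residual set of these data, the optimal relaxed control is unique and has at most two atoms almost everywhere (Theorem \ref{T502}). If the problem is affine in the control and the control domain is a polytope, the generic optimal control stays on the edges (Theorem \ref{T503}). Thus, under box constraints, all its components except at most one are at their bounds at almost every point. An example with one equation in one space variable shows that two atoms can persist on an open set of data. Another shows that $n+1$ atoms can persist for elliptic systems.

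To explain the idea, let us recall a fact about functions of two variables. If the Hessian at an interior minimizer has zero diagonal, then its off-diagonal entry vanishes too. So a degenerate second-order inequality becomes an equation. Goh's condition \cite{Goh} for ordinary differential equations is of this kind. We will obtain such an equation,
\begin{equation}\label{E102}
G(t,x,y(t,x),\psi(t,x))=0,
\end{equation}
for the state $y$ and the adjoint state $\psi$, at almost every point where three values are mixed. Related second-order conditions for parabolic equations are in \cite{ABK}, where the control depends only on time, and in \cite{MN}, where oscillating variations yield a pointwise inequality for a scalar control.

The idea that Goh's condition is one equation too many for a generic problem comes from finite-dimensional theory, in particular from Chitour, Jean and Tr\'elat \cite{CJT}. There, as in \cite{BS}, one differentiates the relations repeatedly in time and applies jet transversality. We cannot do so here. Equation \eqref{E102} holds only on a measurable set, and the derivatives of $y$ and $\psi$ that we control stop at the order of the system.

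Instead, we construct a smooth perturbation of the cost which shifts $G$ by a multiple of $\eta\cos Mx_1$. For a dense set of data, it moves $(y,\psi)$ by $O(\eta)$ in a norm with half a space derivative, uniformly in $M$. When $M$ is large, $(y,\psi)$ cannot follow the oscillation, and the optimal control must give up one of the three values on a set of definite measure. This is incompatible with the continuous dependence on the data which holds generically. Our way of obtaining stability by a linear perturbation goes back to \cite{BT} and \cite{EL}. The use of points of continuity is borrowed from the Baire category method for differential inclusions (see \cite{BP}, \cite{Ki}).

Section 2 sets up the relaxed problem. Section 3 proves the second-order condition, and Section 4 treats uniqueness and quadratic growth. The main theorems are in Section 5 and the examples in Section 6.

\sect{Relaxed Problems and the Maximum Principle} Let $Q=(0,T)\times\Omega$. We consider the system
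\begin{equation}\label{E201}
\left\{\begin{array}{ll}
Ly\equiv y_t-D\Delta y=f(t,x,y,u(t,x))+g(t,x) & \mbox{in } Q,\\
y=0 \ \mbox{ on } (0,T)\times\partial\Omega,\qquad y(0,\cdot)=y_0,
\end{array}\right.
\end{equation}
where $y$ takes values in $\R^n$, and the cost functional
\begin{equation}\label{E202}
J=\int_Q\big[f^0(t,x,y,u(t,x))-y_d\cdot y\big]\,dt\,dx .
\end{equation}
Replacing $f^0$ by $f^0+\frac12|y|^2$ produces, up to a constant, the tracking term $\frac12|y-y_d|^2$. We therefore call $y_d$ the target. Our first assumption is:

(S1) $\Omega\subset\R^d$ is a bounded smooth domain, $d\le3$, $D={\rm diag}(D_1,\dots,D_n)$ with $D_j>0$, $y_0\in H^1_0\cap L^\infty$, and $(U,\rho)$ is a compact metric space.

Let $\cC$ be the space of real functions on $\overline Q\times\R^n\times U$ whose derivatives of all orders in $(t,x,y)$ are continuous in $(t,x,y,u)$. It is a Fr\'echet space under locally uniform convergence of these derivatives. Our second assumption is:

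(S2) The components of $f$ belong to $\cC$, and $|f(t,x,y,u)|\le C(1+|y|)$.

We use the following spaces of $\R^n$-valued functions:
$$
W=L^2(0,T;H^2\cap H^1_0)\cap H^1(0,T;L^2),\qquad X=L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1}).
$$
Both embed compactly in $L^2(Q)$ and continuously in $C([0,T];L^2)$. The norm and the inner product of $L^2(Q)$ are written $\|\cdot\|$ and $\ip{\cdot,\cdot}$. Everything in (S1)--(S2) is fixed, and the variable data are
$$
P=(f^0,e)\in\cP\equiv\cC\times X^2,\qquad e=(g,y_d).
$$
A subset of $\cP$ is residual if it contains a countable intersection of open dense sets. Such a set is dense by Baire's theorem.

A relaxed control is a weakly measurable map $\s$ from $Q$ to the probability measures on $U$. The set $\cR$ of relaxed controls is compact and metrizable for the weak$^*$ topology of the dual of $L^1(Q;C(U))$ (see \cite{Wa}). We omit the arguments $(t,x)$ and write $f(y,\s)=\int_Uf(y,u)\,\s(du)$, and similarly for other functions. This gives \eqref{E201}--\eqref{E202} a meaning for $\s\in\cR$. Denote by $\Opt(P)$ the set of minimizers of $J$ over $\cR$. The Hamiltonian is
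$$
H(t,x,y,\psi,u)=\psi\cdot f(t,x,y,u)-f^0(t,x,y,u).
$$
With every $\s\in\cR$, optimal or not, we associate the adjoint state $\psi$ given by
\begin{equation}\label{E203}
\left\{\begin{array}{ll}
L^*\psi\equiv-\psi_t-D\Delta\psi=H_y(y,\psi,\s)+y_d & \mbox{in } Q,\\
\psi=0 \ \mbox{ on } (0,T)\times\partial\Omega,\qquad \psi(T,\cdot)=0.
\end{array}\right.
\end{equation}

The next two lemmas are standard.

\begin{Lemma}\label{T201}
Let {\rm(S1)--(S2)} hold. Then $y$ and $\psi$ exist and are unique in $W\cap L^\infty(Q)$. They are bounded in this space, uniformly for $\s\in\cR$, for $e$ in a bounded set, and locally uniformly in $f^0$. If $\s_k\to\s$ in $\cR$, $f^0_k\to f^0$ in $\cC$ and $e_k\to e$ weakly in $X^2$, then the states and the adjoint states converge in $L^2(Q)$, and the costs converge.
\end{Lemma}

\Proof The heat semigroup is bounded on $L^\infty$, and it maps $L^2$ to $L^\infty$ with norm $O(t^{-d/4})$, which is integrable. Hence Duhamel's formula, (S2) and Gronwall's inequality give a unique global solution $y$ with a uniform $L^\infty$ bound. Maximal $L^2$ regularity gives the bound in $W$. The linear equation \eqref{E203} is treated in the same way.

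Along a subsequence, $y_k\to y$ weakly in $W$ and strongly in $L^2$. Then $f(y_k,\s_k)-f(y,\s_k)\to0$ in $L^2$, and $f(y,\s_k)\to f(y,\s)$ weakly. Thus $y$ is the state of $\s$, and the whole sequence converges. The same argument applies to the adjoint states and the costs.
\pfend

Consequently, $\Opt(P)$ is nonempty and compact, and the map $P\mapsto\Opt(P)$ has a closed graph.\begin{Lemma}\label{T202}
Let {\rm(S1)--(S2)} hold, and let $\bs\in\Opt(P)$ have state $\by$ and adjoint state $\bpsi$. Then for almost all $(t,x)$, every point of $\supp\bs(t,x)$ maximizes $H(t,x,\by,\bpsi,\cdot)$.
\end{Lemma}

\Proof Let $\s\in\cR$ have state $y$. Since $\ip{\bpsi,L(y-\by)}=\ip{L^*\bpsi,y-\by}$, we have
\begin{equation}\label{E204}
J(\s)-J(\bs)=\int_Q\big[H(\by,\bpsi,\bs)-H(y,\bpsi,\s)+H_y(\by,\bpsi,\bs)\cdot(y-\by)\big].
\end{equation}
As in \cite{Lou2}, take $\s=(1-\alpha)\bs+\alpha\delta_{u(\cdot)}$. Then $\|y-\by\|_\infty=O(\alpha)$, and the derivative at $\alpha=0$ gives
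$$
\int_Q\big[H(\by,\bpsi,\bs)-H(\by,\bpsi,u(\cdot))\big]\ge0.
$$
It remains to choose $u(\cdot)$ as a measurable maximizer.
\pfend

\sect{A Second-Order Necessary Condition} For $u_0,u_1,u_2\in U$ and $i=1,2$, define the following functions of $(t,x,y,\psi)$:
\begin{equation}\label{E301}
\begin{array}{c}
b_i=f(y,u_i)-f(y,u_0),\qquad c_i=H_y(y,\psi,u_i)-H_y(y,\psi,u_0),\\[3pt]
G=b_1\cdot c_2-b_2\cdot c_1 .
\end{array}
\end{equation}
The result of this section holds for all data.

\begin{Theorem}\label{T301}
Let {\rm(S1)--(S2)} hold, $P\in\cP$ and $\bs\in\Opt(P)$. Then for almost all $(t,x)\in Q$,
\begin{equation}\label{E302}
G(t,x,\by(t,x),\bpsi(t,x))=0\qquad\forall\,u_0,u_1,u_2\in\supp\bs(t,x).
\end{equation}
\end{Theorem}

\Proof Fix $\vp_1,\vp_2\in C(U)$. Put $\tilde\vp_i=\vp_i-\int_U\vp_i\,d\bs$ and
$$
\beta_i=\int_U\tilde\vp_i\,f(\by,u)\,\bs(du),\qquad
\gamma_i=\int_U\tilde\vp_i\,H_y(\by,\bpsi,u)\,\bs(du).
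$$
These are bounded measurable functions on $Q$. For $v\in L^\infty(Q;\R^2)$, write $\beta v=v_1\beta_1+v_2\beta_2$, and define $\gamma v$ similarly. If $|s|$ is small, then
$$
\s^s=(1+sv_1\tilde\vp_1+sv_2\tilde\vp_2)\,\bs\in\cR .
$$
Its state is $\by+sY+O(s^2)$ in $L^\infty$, where $LY=f_y(\by,\bs)Y+\beta v$ with zero initial and boundary values. By Lemma \ref{T202}, $H(\by,\bpsi,\cdot)$ is constant on $\supp\bs$. Thus \eqref{E204} yields
\begin{equation}\label{E303}
0\le\lim_{s\to0}\frac{J(\s^s)-J(\bs)}{s^2}=-\ip{\gamma v,Y}-\frac12\ip{H_{yy}(\by,\bpsi,\bs)Y,Y}.
\end{equation}
Let $S$ be the inverse of $L$ with zero initial and boundary values. Then $Y=S\beta v+S(f_yY)$, and $\|Y\|\le C\|S\beta v\|$ by Gronwall's inequality. Therefore \eqref{E303} implies
\begin{equation}\label{E304}
{\rm Re}\,\ip{\gamma v,S\beta v}\le C\big(\|S\beta v\|^2+\|S^*\gamma v\|^2\big),
\end{equation}
with $C$ independent of $v$. Adding the inequalities for the real and imaginary parts, we get \eqref{E304} for complex $v$ too. We take the inner product to be antilinear in its first argument.

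Let $E\subset Q$ be measurable, $\xi=(1,\pm i)1_E$ and $v=\exp(iNt)\xi$. Since $\beta\xi$ and $\gamma\xi$ are merely measurable, we average over $N$. Choose $0\le\kappa\in C_c^\infty(1,2)$ with integral $1$. Put $N=Ms$, multiply \eqref{E304} by $Ms\,\kappa(s)$, and integrate in $s$.

Extend $\beta\xi$ and $\gamma\xi$ by zero to all $t\in\R$. Take the Fourier transform in $t$ and expand in Dirichlet eigenfunctions of $-\Delta$. On the $j$-th component and the eigenvalue $\lambda$, the operator $S$ is multiplication by $(i\tau+D_j\lambda)^{-1}$, and $S^*$ is multiplication by the conjugate. By Parseval's identity, the left side of the averaged inequality is the real part of the pairing of $\gamma\xi$ and $\beta\xi$ with the multiplier
$$
k_M=\int\frac{s\,\kappa(s)\,ds}{i(s+\tau/M)+D_j\lambda/M}.
$$
The right side is at most $C$ times the sum of the squared norms of $\beta\xi$ and $\gamma\xi$ with the weight
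$$
l_M=\int\frac{Ms\,\kappa(s)\,ds}{(\tau+Ms)^2+D_j^2\lambda^2}\le\frac{2\pi\|\kappa\|_\infty}{D_j\lambda}.
$$
The Cauchy integral of a smooth compactly supported function is bounded off the real axis. So both $k_M$ and $l_M$ are bounded uniformly in $(M,\tau,\lambda)$. For fixed $(\tau,\lambda)$, we have $k_M\to-i$ and $l_M\to0$ as $M\to\infty$. Dominated convergence gives
$$
0\ge{\rm Re}\,\ip{\gamma\xi,-i\beta\xi}=\pm\int_E(\gamma_1\cdot\beta_2-\gamma_2\cdot\beta_1).
$$
Since $E$ and the sign are arbitrary, $\gamma_1\cdot\beta_2=\gamma_2\cdot\beta_1$ almost everywhere.

As $C(U)$ is separable, the exceptional set can be chosen independent of $\vp_1,\vp_2$. Fix $(t,x)$ outside it. As $\vp_1$ varies, the vectors $(\beta_1,\gamma_1)$ form a linear subspace of $\R^{2n}$ on which the above skew-symmetric form vanishes. Let $\vp_1\ge0$ concentrate at $u\in\supp\bs(t,x)$, with $\int\vp_1\,d\bs=1$. We see that the subspace contains $(f,H_y)(u)-(f,H_y)(\bs)$. It therefore contains $(b_1,c_1)$ and $(b_2,c_2)$, and \eqref{E302} follows.
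\pfend

\sect{Uniqueness and Quadratic Growth} We begin with a well-known consequence of the concavity of value functions.

\begin{Lemma}\label{T401}
Let {\rm(S1)--(S2)} hold. Then $\Opt(P)$ is a singleton for $P$ in a residual subset of $\cP$.
\end{Lemma}

\Proof Choose functions $a_j\in\cC$, independent of $y$, which are dense in $C(\overline Q\times U)$. The numbers $\int_Qa_j(\s)$ determine $\s$. For $j,k\ge1$, consider the data $P$ such that the set
$$
\Big\{\int_Qa_j(\s)\ \Big|\ \s\in\Opt(P)\Big\}
$$
has diameter less than $1/k$. They form an open set, since $\cR$ is compact and $\Opt$ has a closed graph. The minimal cost for the data $(f^0+sa_j,e)$ is a concave function of $s$, and the above numbers are supergradients of it. This function is differentiable for almost all $s$, so the open set is dense. Now intersect over $j$ and $k$.
\pfend

Next we need growth of the cost which controls the state and the adjoint state together. Let $\Lambda$ be the square root of the Dirichlet operator $-\Delta$. It maps $W$ boundedly into $X$. Put
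$$
\|z\|_+^2=\ip{\Lambda z,z},\qquad\|e\|_-^2=\ip{\Lambda^{-1}e,e}.
$$
The domain of $\Lambda^{1/2}$ embeds compactly in $L^2(\Omega)$. Hence, extending functions by zero outside $\Omega$, we have
\begin{equation}\label{E401}
\|z\|\le C\|z\|_+,\qquad\|z(\cdot,\cdot+h)-z\|_{L^2((0,T)\times\R^d)}\le\omega_0(|h|)\,\|z\|_+,
\end{equation}
where $\omega_0(r)\to0$ as $r\to0$.

Write $z_\s=(\psi,y)$ for the pair associated with $\s$. We call the data $P$ \emph{stable} if there is a $c>0$ such that
\begin{equation}\label{E402}
J(\s)-J(\bs)\ge c\,\|z_\s-z_{\bs}\|_+^2\qquad\forall\,\s\in\cR,\ \bs\in\Opt(P).
\end{equation}
It suffices to check this for one $\bs$, since all optimal controls then have the same $z$.

\begin{Lemma}\label{T402}
Let {\rm(S1)--(S2)} hold and $f^0\in\cC$. Then $(f^0,e)$ is stable for a dense set of $e\in X^2$.
\end{Lemma}

\Proof Let $\cB$ be a closed ball in $X^2$ with center $e_0$ and radius $r$. We write $J(\s,e)$ and $z_{\s,e}$ to show the dependence on $e$. First we claim that
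\begin{equation}\label{E403}
\big|J(\s,e')-J(\s,e)+\ip{z_{\s,e},e'-e}\big|\le C\|e'-e\|_-^2\qquad\forall\,\s\in\cR,\ e,e'\in\cB .
\end{equation}
Indeed, let $z_{\s,e}=(\psi,y)$, and let $y+Y$ be the state for $e'=(g',y_d')$. The energy estimate gives
$$
\|Y\|_{L^2(0,T;H^1_0)}\le C\|g'-g\|_{L^2(0,T;H^{-1})}\le C\|g'-g\|_-.
$$
By \eqref{E203} and the $L^\infty$ bounds of Lemma \ref{T201},
\begin{align*}
J(\s,e')-J(\s,e)&=\ip{f^0_y(y,\s)-y_d,Y}-\ip{y+Y,y_d'-y_d}+O(\|Y\|^2)\\
&=-\ip{\psi,g'-g}-\ip{y,y_d'-y_d}-\ip{Y,y_d'-y_d}+O(\|Y\|^2).
\end{align*}
Since $|\ip{Y,y_d'-y_d}|\le\|Y\|_+\|y_d'-y_d\|_-$, this proves \eqref{E403}.

By Lemma \ref{T201}, there is an $R$ with $\|\Lambda z_{\s,e}\|_{X^2}\le R$ on $\cR\times\cB$. Fix $\nu\ge2R/r$. By the same lemma and weak compactness, the function
$$
\Psi(\s,e)=J(\s,e)+\frac\nu2\|e-e_0\|_-^2
$$
has a minimizer $(\bs,\bar e)$ on $\cR\times\cB$. Put $\bz=z_{\bs,\bar e}$. By \eqref{E403},
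$$
\ip{-\bz+\nu\Lambda^{-1}(\bar e-e_0),\,e-\bar e}\ge0\qquad\forall\,e\in\cB .
$$
The choice $e=e_0+\Lambda\bz/\nu$ is allowed and gives $-\nu\|e-\bar e\|_-^2\ge0$. Hence
\begin{equation}\label{E404}
\bar e=e_0+\Lambda\bz/\nu,\qquad\|\bar e-e_0\|_{X^2}\le r/2 .
\end{equation}

Now let $\s\in\cR$ and $\zeta=z_{\s,\bar e}-\bz$. For $0<s\le r/(4R)$, we have $\bar e+s\Lambda\zeta\in\cB$. By \eqref{E403} and \eqref{E404},
\begin{align*}
0&\le\Psi(\s,\bar e+s\Lambda\zeta)-\Psi(\bs,\bar e)\\
&\le J(\s,\bar e)-J(\bs,\bar e)-s\ip{z_{\s,\bar e},\Lambda\zeta}+s\ip{\bz,\Lambda\zeta}+\Big(C+\frac\nu2\Big)s^2\|\zeta\|_+^2\\
&=J(\s,\bar e)-J(\bs,\bar e)-\Big[s-\Big(C+\frac\nu2\Big)s^2\Big]\|\zeta\|_+^2 .
\end{align*}
Taking $s$ small, independently of $\s$, we get \eqref{E402} for $(f^0,\bar e)$.
\pfend

\sect{Two-Point Structure of Optimal Relaxed Controls} When $U$ is finite, we identify a relaxed control with its vector of weights in $L^2(Q;\R^U)$. We say that $\s(t,x)$ charges $u$ if the weight of $u$ is positive. The following lemma is the main step. Note that the fraction $1/4$ in it does not depend on the constant in \eqref{E402}.

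\begin{Lemma}\label{T501}
Let {\rm(S1)--(S2)} hold, $U$ be finite, $P=(f^0,e)$ be stable and $\bs\in\Opt(P)$. Let $u_0,u_1,u_2\in U$, let $A$ be a skew-symmetric $n\times n$ matrix, and put
$$
m(t,x,y)=2\,b_1\cdot Ab_2 .
$$
Let $\ve>0$, and let $E\subset Q$ be a compact set of positive measure on which, almost everywhere, $\bs$ charges $u_0,u_1,u_2$ and $|m(t,x,\by)|\ge\ve$.

Then there is an $F\in\cC$ with the following property. For all small $\eta>0$ and all $\s_\eta\in\Opt(f^0+\eta F,e)$, the set $E_\eta$ of points of $E$ at which $\s_\eta$ charges all of $u_0,u_1,u_2$ satisfies
\begin{equation}\label{E501}
|E\setminus E_\eta|\ge|E|/4 .
\end{equation}
\end{Lemma}

\Proof Fix $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ on $E$. For $M\ge1$, put $\theta=\chi\cos Mx_1$. The function $\by$ can be approximated in the norm of $W$ by smooth functions. So we can choose $w\in C^\infty(\overline Q;\R^n)$, depending on $M$, with
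\begin{equation}\label{E502}
\|\by-w\|\le1/M,\qquad\big\|L^*\big(\theta A^\top(\by-w)\big)\big\|\le1 .
\end{equation}
Define
\begin{equation}\label{E503}
F(t,x,y,u)=\theta(t,x)\,\big(y-w(t,x)\big)\cdot Af(t,x,y,u).
\end{equation}
Below, constants are independent of $M$, of $\eta\in(0,1]$ and of $\s_\eta$. The symbols $J$, $G$ and $z_\s$ refer to the unperturbed data, and $\bz=z_{\bs}$.

We first estimate the response to the perturbation. Let $\s\in\cR$ have state $y$, and put $I(\s)=\int_QF(y,\s)$. Since $f(y,\s)-f(\by,\bs)=L(y-\by)$,
$$
I(\s)-I(\bs)=\ip{\theta(y-\by),Af(y,\s)}+\ip{\theta A^\top(\by-w),L(y-\by)}.
$$
As $\theta$ has compact support, we may integrate the last term by parts. Then \eqref{E502} gives
$$
|I(\s)-I(\bs)|\le C\|y-\by\|.
$$
Since $\s_\eta$ minimizes $J+\eta I$, it follows from \eqref{E401} and \eqref{E402} that
$$
c\,\|z_{\s_\eta}-\bz\|_+^2\le J(\s_\eta)-J(\bs)\le\eta\big(I(\bs)-I(\s_\eta)\big)\le C\eta\,\|z_{\s_\eta}-\bz\|_+ .
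$$
Let $z^\eta=(\psi^\eta,y^\eta)$ be the pair associated with $\s_\eta$ for the perturbed data. It has the same state as $z_{\s_\eta}$. The two adjoint equations differ by the source $\eta F_y(y^\eta,\s_\eta)$, where
\begin{equation}\label{E504}
F_y=\theta\big[Af+f_y^\top A^\top(y-w)\big].
\end{equation}
This source has $L^2$ norm at most $C\eta$, so the adjoint states differ by at most $C\eta$ in $W$. Consequently,
\begin{equation}\label{E505}
\|\zeta\|_+\le C,\qquad\mbox{where }\ \zeta=(z^\eta-\bz)/\eta .
\end{equation}

Next we compare the second-order conditions of the two problems. By \eqref{E504}, the perturbation changes $c_i$ by $-\eta\theta[Ab_i+O(|y-w|)]$. Since $A$ is skew-symmetric, it changes $G$ by $-\eta\theta[m+O(|y-w|)]$. So Theorem \ref{T301} gives, almost everywhere on $E_\eta$,
$$
G(\by,\bpsi)=0,\qquad G(y^\eta,\psi^\eta)=\eta\theta\big[m(y^\eta)+O(|y^\eta-w|)\big].
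$$
The function $G$ is smooth, it is affine in $\psi$, and $y^\eta,\by,\bpsi$ are uniformly bounded. Hence Taylor's formula yields
$$
\big|G_z(\by,\bpsi)\cdot\zeta-\theta\,m(\by)\big|\le C\big(\eta|\zeta|^2+\eta|\zeta|+|\by-w|\big)\qquad\mbox{a.e. on }E_\eta .
$$
Let $\ell=G_z(\by,\bpsi)/m(\by)$ on $E$, and $\ell=0$ elsewhere. This bounded function does not depend on $M$ or $\eta$. By \eqref{E502} and \eqref{E505}, the function $\xi=\ell\cdot\zeta$ satisfies
\begin{equation}\label{E506}
\int_{E_\eta}|\theta-\xi|\le C(\eta+1/M).
\end{equation}

Finally, let $\tau$ denote translation by $\pi/M$ in $x_1$. Write $o(1)$ for quantities which tend to zero as $M\to\infty$, uniformly in $\eta$ and $\s_\eta$. By \eqref{E401}, \eqref{E505} and the continuity of translations,
\begin{equation}\label{E507}
\|\xi\circ\tau-\xi\|_{L^1}\le\|\ell\circ\tau-\ell\|_{L^2}\|\zeta\|+\|\ell\|\,\|\zeta\circ\tau-\zeta\|_{L^2}=o(1).
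\end{equation}
On $E'=E_\eta\cap\tau^{-1}E_\eta$ we have $\theta\circ\tau=-\theta$, and so
$$
2|\theta|\le|\theta-\xi|+|\theta-\xi|\circ\tau+|\xi\circ\tau-\xi| .
$$
By \eqref{E506} and \eqref{E507}, $\int_{E'}|\theta|\le C\eta+o(1)$. On the other hand,
$$
\int_E|\theta|=\frac2\pi|E|+o(1),\qquad
|E\setminus E'|\le2|E\setminus E_\eta|+|E\setminus\tau^{-1}E|=2|E\setminus E_\eta|+o(1).
$$
Since $|\theta|\le1$, we conclude that
$$
|E\setminus E_\eta|\ge|E|/\pi-C\eta-o(1).
$$
Fixing $M$ large and then taking $\eta$ small, we get \eqref{E501}.
\pfend

Now we can prove the main theorem.

\begin{Theorem}\label{T502}
Let {\rm(S1)--(S2)} hold. Then for $(f^0,g,y_d)$ in a residual subset of $\cC\times X\times X$, there is exactly one optimal relaxed control $\bs$, and $\supp\bs(t,x)$ has at most two points for almost all $(t,x)\in Q$.
\end{Theorem}

\Proof \emph{Step 1: $U$ is finite.} For each $P$, choose $\s_P\in\Opt(P)$ of least $L^2$ norm. Since $\Opt$ has a closed graph, the function $P\mapsto\|\s_P\|$ is lower semicontinuous. So its points of continuity form a residual set. Let $P_0$ be one of them at which $\Opt(P_0)=\{\s_0\}$. By Lemma \ref{T401}, such points still form a residual set. As $P\to P_0$, we have $\s_P\to\s_0$ weakly and $\|\s_P\|\to\|\s_0\|$. Hence
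\begin{equation}\label{E508}
\s_P\to\s_0\quad\mbox{strongly in }L^2\quad\mbox{as }P\to P_0 .
\end{equation}

Suppose that $\s_0$ charges three distinct points $u_0,u_1,u_2$ on a set of positive measure. We claim that $b_1$ and $b_2$, evaluated along the state of $\s_0$, are linearly independent almost everywhere on this set. Otherwise, there is a subset of positive measure on which the three weights are bounded below and $v_1b_1+v_2b_2=0$ for a measurable unit vector $(v_1,v_2)$. Put $v_1=v_2=0$ elsewhere. For small $|s|$, the relaxed controls
\begin{equation}\label{E509}
\s_0+sv_1(\delta_{u_1}-\delta_{u_0})+sv_2(\delta_{u_2}-\delta_{u_0})
\end{equation}
all have the same state. Their cost is affine in $s$ and minimal at $s=0$, so it is constant. This contradicts uniqueness.

Thus some $2\times2$ minor of $(b_1,b_2)$ is nonzero on a part of that set of positive measure. Accordingly, there are a skew-symmetric matrix $A$ and numbers $\ve,\mu>0$ such that the three weights of $\s_0$, and $|m|$ along its state, are at least $2\ve$ on a set of measure $2\mu$. By \eqref{E508} and Lemma \ref{T201}, $P_0$ has an open neighborhood $\cN$ such that, for $P\in\cN$,
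\begin{equation}\label{E510}
\|\s_P-\s_0\|_{L^1}<\ve\mu/8,
\end{equation}
and the three weights of $\s_P$, and $|m|$ along its state, are at least $\ve$ on a set of measure greater than $\mu$.

By Lemma \ref{T402}, $\cN$ contains stable data $P=(f^0,e)$. Apply Lemma \ref{T501} to $\s_P$ and a compact subset $E$ of the last set with $|E|\ge\mu$. For small $\eta$, the data $P'=(f^0+\eta F,e)$ belong to $\cN$, while \eqref{E501} gives $\|\s_{P'}-\s_P\|_{L^1}\ge\ve\mu/4$. This contradicts \eqref{E510}.

\emph{Step 2: $U$ is any compact metric space.} Define
$$
\Theta(\s)=\inf_{v_1(\cdot),v_2(\cdot)}\int_Q\int_U\min_{i=1,2}\rho\big(u,v_i(t,x)\big)\,\s(t,x)(du)\,dt\,dx,
$$
where $v_1,v_2:Q\to U$ are measurable. As an infimum of continuous functions, $\Theta$ is upper semicontinuous on $\cR$. If $\Theta(\s)=0$, then the minimum of the inner integral over pairs of points of $U$ vanishes almost everywhere, so $\supp\s(t,x)$ has at most two points. The sets
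$$
\mathcal O_k=\{P\mid\Theta(\s)<1/k\ \mbox{ for all }\s\in\Opt(P)\}
$$
are open. In view of Lemma \ref{T401}, it remains to show that they are dense.

Fix $P=(f^0,e)$. Let $R$ bound $|y|$ and $|\psi|$ for all relaxed controls and all data near $P$. Let $\omega$ be a continuous modulus of continuity in $u$ of the Hamiltonian of $P$ on $\{|y|,|\psi|\le R\}$. Take a finite set $U_0\subset U$ and put
$$
a(u)=\omega\big(\rho(u,U_0)\big)+\rho(u,U_0).
$$
If $U_0$ is a sufficiently fine net, then $a$ is as small in $\cC$ as we wish. Fix such a $U_0$, and Lipschitz functions $\vp_v$ on $U$, $v\in U_0$, with $\vp_v(v)=1$ and $\vp_v=0$ on $U_0\setminus\{v\}$.

By Step 1, there are an arbitrarily small cost $f^1$ on $U_0$ and an $e'$ arbitrarily close to $e$ such that the conclusion of the theorem holds for the control domain $U_0$ and the data $(f^0+f^1,e')$. Extend $f^1$ to $U$ as $\sum_v\vp_v(u)f^1(t,x,y,v)$, and let
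$$
P'=(f^0+a+f^1,e').
$$
We can arrange that $P'$ is as close to $P$ as we wish, and that the Lipschitz constant of $f^1$ in $u$ on $\{|y|\le R\}$ is less than $1$. Then the Hamiltonian of $P'$ at any $u\notin U_0$ is strictly less than at a nearest point of $U_0$. By Lemma \ref{T202}, every $\s\in\Opt(P')$ is carried by $U_0$. It is therefore optimal for the problem on $U_0$, and $\Theta(\s)=0$. Thus $P'\in\mathcal O_k$.
\pfend

Costs which are affine in the control are not generic in the above sense. However, the perturbations in Step 1 preserve this class, and we obtain a result on ordinary controls.

\begin{Theorem}\label{T503}
Let {\rm(S1)--(S2)} hold, let $U$ be a compact convex polytope of positive dimension, and let $f$ be affine in $u$. Denote by $\cC_a$ the closed subspace of costs in $\cC$ which are affine in $u$. Then for data in a residual subset of $\cC_a\times X\times X$, there is exactly one optimal control $\bar u:Q\to U$, and $\bar u(t,x)$ lies on a closed edge of $U$ for almost all $(t,x)$.
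\end{Theorem}

\Proof Let $V$ be the set of vertices of $U$. Every control is the barycenter of a relaxed control on $V$, and both have the same state, adjoint state and cost. Apply the proof of Lemma \ref{T401} with functions $a_j$ affine in $u$, and the proof of \eqref{E508} to barycenters. We get optimal controls $u_P$, and a residual set of $P_0$ for which the optimal control $\bar u$ is unique and $u_P\to\bar u$ in $L^2$ as $P\to P_0$.

Suppose that, on a set of positive measure, $\bar u$ lies in the relative interior of a face of dimension at least two. Represent $\bar u$ by a relaxed control $\s_0$ on $V$ which charges all vertices of that face on that set, and choose three of them. They are not collinear, so \eqref{E509} changes the barycenter. As before, uniqueness shows that $b_1$ and $b_2$ are independent there.

Let $\s_P(t,x)$ be the probability vector on $V$ with barycenter $u_P(t,x)$ which is nearest to $\s_0(t,x)$. By Hoffman's theorem \cite{Ho}, the distance to the solution set of a solvable linear system of equations and inequalities is at most a constant times the residual, where the constant depends only on the matrix. Thus $|\s_P-\s_0|\le C|u_P-\bar u|$, and \eqref{E508} holds. Lemma \ref{T402} does not change $f^0$, and the function \eqref{E503} is affine in $u$. So the rest of Step 1 applies and gives a contradiction.
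\pfend

\begin{Remark}\rm
For $0<r\le1$, one may replace $\Lambda$ by $\Lambda^r$ in Section 4, with no other change. Both theorems then hold with the smaller space $\Lambda^rW$ in place of $X$, that is, for sources and targets with almost two space derivatives. The argument does not cover generic $g$ and $y_d$ in $C^\infty$, because the perturbation \eqref{E404} is built from the optimal state and adjoint state.
\end{Remark}

\sect{Examples} In this section, $U$ is the set of vertices of an $n$-simplex in $\R^n$ with barycenter $0$, and $f=u$. A relaxed control is determined by its barycenter $v$, and it has $n+1$ atoms wherever $|v|$ is small. Every running cost can be written uniquely as $f^0=F_0+u\cdot F_1$, with $F_0$ and $F_1$ independent of $u$. Let $P_*$ denote the data
$$
F_0=0,\qquad F_1=y,\qquad g=y_d=0 .
$$
Put $a=\partial_yF_1$ and $s(\vp)=\max_{u\in U}u\cdot\vp$. The maximum principle reads
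\begin{equation}\label{E601}
v\cdot\vp=s(\vp),\qquad\mbox{where }\ \vp=\psi-F_1(\cdot,y).
\end{equation}
We will use the following form of Kato's inequality.

\begin{Lemma}\label{T601}
Let $\vp\in H^2(\Omega;\R^n)$. Let $v$ be measurable with values in the convex hull of $U$, and $v\cdot\vp=s(\vp)$. Then
$$
\int_\Omega\chi\,v\cdot\Delta\vp\le\int_\Omega s(\vp)\Delta\chi\qquad\forall\,\chi\in C_c^\infty(\Omega),\ \chi\ge0 .
$$
\end{Lemma}

\Proof The functions $s_j(\vp)=j^{-1}\log\sum_u\exp(j\,u\cdot\vp)$ are convex, so $\Delta s_j(\vp)\ge\nabla s_j(\vp)\cdot\Delta\vp$. As $j\to\infty$, $s_j\to s$ uniformly, and $\nabla s_j(\vp)$ tends boundedly to the mean of the maximizing vertices. For any two vertices, $(u-u')\cdot\Delta\vp=0$ almost everywhere on $\{(u-u')\cdot\vp=0\}$. Hence $\nabla s_j(\vp)\cdot\Delta\vp\to v\cdot\Delta\vp$ in $L^1$, and the lemma follows.
\pfend

In particular, for a sequence of solutions of \eqref{E601}, on $\Omega$ or on $Q$,
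\begin{equation}\label{E602}
\vp\to0\ \mbox{ and }\ \Delta\vp-2v\to0\ \mbox{ in }L^1\quad\Longrightarrow\quad v\to0\ \mbox{ in measure}.
\end{equation}
The first example shows that Theorem \ref{T502} depends on the time derivative in the equation.

\begin{Proposition}\label{T602}
Let $\Omega$ be as in {\rm(S1)}. Consider the system $-\Delta y=u+g$, $y\in H^1_0(\Omega;\R^n)$, with cost $\int_\Omega(f^0-y_d\cdot y)$, where $f^0\in\cC$ is independent of $t$ and $g,y_d\in L^2(\Omega)$. For all data in a neighborhood of $P_*$, every optimal relaxed control has $n+1$ atoms on a set of measure at least $|\Omega|/2$.
\end{Proposition}

\Proof Take data tending to $P_*$, and optimal controls $v$ for them. The functions $y$ and $\psi$ are bounded in $H^2\subset L^\infty$, and \eqref{E601} follows as in Lemma \ref{T202}. At $P_*$ the cost is $\int_\Omega|\nabla y|^2$, and its only minimizer is $v=0$. Therefore $v\to0$ weakly, and $y,\psi,\vp\to0$ in $L^2$. Moreover, in $L^1$,
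$$
\Delta\psi=a^\top v+o(1),\qquad\Delta\big[F_1(\cdot,y)\big]=a\Delta y+o(1)=-av+o(1).
$$
Since $a$ tends uniformly to the identity, $\Delta\vp-2v\to0$ in $L^1$. Now use \eqref{E602}.
\pfend

The second example is parabolic. For $n=1$, its symmetry assumption is void, so two cannot be replaced by one in Theorem \ref{T502}. For $n\ge2$, it shows that perturbing only the source and the target does not remove the extra atoms.

\begin{Proposition}\label{T603}
In \eqref{E201}, let $d=1$, $D=I$ and $y_0=0$. There is a neighborhood of $P_*$ in $\cP$ such that, for all data in it with $a=a^\top$ identically, every optimal relaxed control has $n+1$ atoms on a set of measure at least $|Q|/2$.
\end{Proposition}

\Proof Take such data tending to $P_*$, and optimal controls $v$ for them. At $P_*$ the cost is $\|y_x\|^2+\frac12\int_\Omega|y(T)|^2$. As above, $y,\psi,\vp\to0$ in $L^2(Q)$. The function $y_x$ is uniformly bounded, because in one dimension the heat semigroup maps $L^2$ to $W^{1,\infty}$ with norm $O(t^{-3/4})$.

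Put $k=F_1(t,x,0)$ and $\tilde\vp=\vp+k$. Then $\tilde\vp$ is bounded in $W$. In the adjoint equation $L^*\psi=-\partial_yF_0-a^\top v+y_d$, substitute $v=y_t-y_{xx}-g$. When we compute $L^*\tilde\vp$, the terms containing $y_t$ cancel, since $a=a^\top$. We get
\begin{equation}\label{E603}
L^*\tilde\vp=2y_{xx}+(r_1)_x+r_0+ag+y_d,
\end{equation}
where
$$
r_1=2(a-I)y_x+\partial_xF_1,\qquad
r_0=-(\partial_xa+\partial_ya\,y_x)y_x+\partial_tF_1-\partial_yF_0+L^*k .
$$
Let $\ve$ be the sum of $\|g\|_X$, $\|y_d\|_X$, $\|k\|_{C^2}$ and the $C^1$ norms of $r_0,r_1$, viewed as functions of $(t,x,y,y_x)$ on a fixed bounded convex set containing all the values taken. Then $\ve\to0$.

Fix $\chi\in C_c^\infty(0,T)$; constants may depend on it. Let $\partial_h$ be the difference quotient in $t$ with a small step $h$, and put $Y=\partial_hy$ and $\Phi=\partial_h\tilde\vp$. The matrix $a(t,x,y(t,x))$ is uniformly Lipschitz in $x$, and $\sup_t\|g(t)\|_{L^2}\le C\ve$. So \eqref{E603} gives
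\begin{equation}\label{E604}
\|\chi(L^*\Phi-2Y_{xx})\|_{L^2(0,T;H^{-1})}\le C\ve\,(1+\|\chi Y_x\|).
\end{equation}
By the energy estimate,
\begin{equation}\label{E605}
\|\chi\Phi\|_X\le C\big(\ve+\|\chi Y_x\|+\|\chi'\Phi\|\big).
\end{equation}
Condition \eqref{E601} implies $\partial_hv\cdot\partial_h\vp\ge0$. Moving the difference quotient from $v$ to the smooth factor, we also have $|\ip{\partial_hv,\chi^2\partial_hk}|\le C\ve$. Therefore
$$
-C\ve\le\ip{LY-\partial_hg,\chi^2\Phi}=\ip{\chi Y,\chi L^*\Phi}-2\ip{\chi Y,\chi'\Phi}-\ip{\chi\,\partial_hg,\chi\Phi}.
$$
With \eqref{E604} and Poincar\'e's inequality, this yields
$$
2\|\chi Y_x\|^2\le C\ve\big(1+\|\chi Y_x\|^2+\|\chi\Phi\|_X\big)+C\|\chi Y_x\|\,\|\chi'\Phi\| .
$$
Combining this with \eqref{E605} for small $\ve$, and letting $h\to0$, we obtain
\begin{equation}\label{E606}
\|\chi y_{tx}\|^2+\|\chi\tilde\vp_t\|_X^2\le C\big(\ve+\|\chi'\tilde\vp_t\|^2\big).
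\end{equation}
The right side is bounded. Since $X$ embeds compactly in $L^2(Q)$ and $\tilde\vp\to0$, it follows that $\chi\tilde\vp_t\to0$ in $L^2$. This holds for every test function, hence also for $\chi'$. Then \eqref{E606} gives $\chi y_t\to0$ in $L^2$. As $y_t$ and $\tilde\vp_t$ are bounded in $L^2(Q)$, both tend to zero in $L^1(Q)$. Finally, by \eqref{E603},
$$
\vp_{xx}=-2y_{xx}+o(1)=2v+o(1)\qquad\mbox{in }L^1(Q),
$$
and \eqref{E602} completes the proof.
\pfend

\end{document}
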